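\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\grad}{\nabla}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}

\begin{document}

\title{\textbf{One Lyapunov function for training\\ linear deep equilibrium models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
    A deep equilibrium model (DEQ) computes its output as a fixed point, so training must avoid the parameters at which the fixed-point equation degenerates. Dandapanthula and Ramdas proved that, for linear DEQs, gradient flow and small-step gradient descent avoid these parameters and converge exponentially fast to a global minimizer from every invertible initialization. Their proof for gradient descent tracks the drift of a matrix that is conserved by the flow. We give a simpler proof in which the drift never appears. Adding the trace and the reciprocal determinant of this matrix to the risk produces a function with compact sublevel sets and with the same derivative as the risk along the gradient. The usual descent inequality then traps the iterates, and both convergence theorems follow together in about a page. The same function also gives convergence for truncated and damped Neumann backpropagation in scalar linear DEQs.
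\end{abstract}

\section{Introduction}

A deep equilibrium model \citep{bai2019deep} maps an input $x$ to a solution of an equation $y = g(x, y)$, and training adjusts the parameters of $g$. The simplest example is the linear DEQ $y = \Gamma_1 x + \Gamma_2 y$. Even here, the textbook analysis of gradient descent does not apply directly. The risk is undefined where $I - \Gamma_2$ is singular, and its sublevel sets are unbounded and come arbitrarily close to the singular set.

The main theorem of \citet{dr2025} for this model says that training succeeds nonetheless: from every initialization with $I - \Gamma_2$ invertible, gradient flow and small-step gradient descent converge to a global minimizer at an exponential rate. Their starting point is that gradient flow conserves the matrix
\begin{align*}
    H = (I - \Gamma_2)(I - \Gamma_2)^\top + \Gamma_1 \Gamma_1^\top.
\end{align*}
Gradient descent does not conserve $H$, and most of their proof deals with the passage to discrete time. They compute the drift of $H$ in one step, bound the inverse, the predictor, the risk and the Hessian along the update segment, propagate these bounds by induction, and sum the drift over the trajectory. We ask two questions:
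\begin{enumerate}
    \item[Q1:] Can the conservation law of the flow control gradient descent without any analysis of the drift?
    \item[Q2:] Can one argument cover gradient flow, gradient descent and approximate backpropagation?
\end{enumerate}
We answer both using the function
\begin{equation} \label{eq:V}
    V = R + \tr H + \frac{1}{\det H},
\end{equation}
where $R$ is the risk. Its sublevel sets are compact and avoid the singular set. The two added terms are conserved by the flow, so a gradient step of size $\eta$ on $R$ changes $V$ by $-\eta \norm{\grad R}^2 + O(\eta^2 \norm{\grad R}^2)$. Hence small steps cannot leave a sublevel set of $V$. The function $V$ is used only in the analysis; the algorithm is unchanged.

Section~\ref{sec:background} sets up the model. Section~\ref{sec:linear} states the convergence theorems and the lemma behind them, and Section~\ref{sec:neumann} treats Neumann approximations. Appendix~\ref{app:main} contains the entire proof of the two convergence theorems. Appendix~\ref{app:extra} proves two supplementary results, on which those theorems do not depend.

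\subsection{Contributions}

\begin{itemize}
    \item We prove the global convergence theorems of \citet{dr2025} for multivariate linear DEQs with the same hypotheses and conclusions, including singular input covariance. The proof uses no discrete conservation law, no bound on accumulated error, and no formula for the Hessian or for the gradient in $\Gamma_2$.
    \item We deduce convergence for odd, even and damped Neumann approximations in scalar linear DEQs by changing the domain of $V$ and adding at most one term to it.
    \item The theorem on gradient descent asserts only that a step-size threshold exists, but its original proof supplies a formula. A short separate calculation recovers the original explicit rates on a range of step sizes $9.6$ times as long.
\end{itemize}
The results of \citet{dr2025} on nonlinear single-index models rest on a different argument, which we do not revisit.

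\subsection{Related work}

\paragraph{Gradient dynamics for DEQs.} \citet{kawaguchi2021} proves global convergence for linear implicit models whose weights pass through a softmax, and \citet{wu2024} analyze diagonal linear DEQs. The closest work is \citet{dr2025}, whose proof is the only earlier one that we know for the theorems considered here. We keep three of their observations and reprove each: the conservation of $H$, the fact that bounds on $H$ and $R$ keep $I - \Gamma_2$ away from singularity, and a Polyak--\L{}ojasiewicz (P\L{}) inequality. Their proofs for scalar Neumann approximations already bound the Hessian by compactness, but still sum the drift inside an induction.

\paragraph{Symmetries and conservation laws.} It is well known that symmetries of a loss give conserved quantities of gradient flow \citep{du2018, zhao2022, marcotte2023}. Our derivation of the conservation law is the matrix form of the fact that the gradient of a scale-invariant loss is orthogonal to the weights \citep{arora2019}. To use such laws in discrete time, one commonly bounds their accumulated error, as \citet{du2018} do for matrix factorization and \citet{zhang2026} do for two-layer linear networks.

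\paragraph{Lyapunov functions.} Adding conserved quantities to an energy is a classical idea in mechanics, known in Arnold's form as the energy--Casimir method \citep{holm1985}. We borrow this idea. In matrix factorization, \citet{tu2016} add a function of the conserved imbalance to the loss, but they run the algorithm on the modified loss. \citet{josz2025} develops a general Lyapunov theory for the Euler method. \citet{josz2023} shows that bounded gradient trajectories imply bounded small-step iterates for definable functions with locally Lipschitz gradients on all of $\R^n$; we do not use this result, and our risk has poles. Finally, the step from a P\L{} inequality to a linear rate is due to \citet{polyak1963}. What we add is the choice of $V$ in \eqref{eq:V} and the observation that it makes the drift analysis unnecessary.

\subsection{Notation}

We use $\inner{\cdot, \cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm, which on matrices are the Frobenius ones. The operator norm is $\norm{\cdot}_\op$, the smallest singular value is $\sigma_{\min}$, and the extreme eigenvalues of a symmetric matrix are $\lambda_{\min}$ and $\lambda_{\max}$. The symbol $\succeq$ denotes the semidefinite order, and $\N_0 = \{0, 1, 2, \dots\}$.

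\section{Background} \label{sec:background}

Let $X$ be a square-integrable random vector in $\R^d$, put $\Sigma = \E[XX^\top]$, and fix a target $\Xi \in \R^{m \times d}$. The linear DEQ has parameters $\Gamma = (\Gamma_1, \Gamma_2) \in \R^{m \times d} \times \R^{m \times m}$, and its output solves $y_\Gamma(x) = \Gamma_1 x + \Gamma_2\, y_\Gamma(x)$. We write
\begin{align*}
    A = I_m - \Gamma_2, \qquad B = \Gamma_1, \qquad P = \begin{pmatrix} A & B \end{pmatrix}, \qquad H = PP^\top.
\end{align*}
On the open set $U = \{P : \det A \neq 0\}$, the output is $y_\Gamma(x) = Wx$ with $W = A^{-1} B$, and the risk is the smooth function
\begin{align*}
    R = \E\bigl[\norm{y_\Gamma(X) - \Xi X}^2\bigr] = \norm{(W - \Xi)\, \Sigma^{1/2}}^2.
\end{align*}
The map $\Gamma \mapsto P$ is an affine isometry. Gradient flow and gradient descent in $\Gamma$ are therefore
\begin{align*}
    P^\prime(t) = -\grad R(P(t)) \qquad \text{and} \qquad P(t + 1) = P(t) - \eta\, \grad R(P(t)).
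\end{align*}
In either case, $R_t$ denotes the risk at time $t$.

\section{Global convergence for linear deep equilibrium models} \label{sec:linear}

We first state the two theorems, which are due to \citet[Section 3.1]{dr2025}, and then the lemma from which we derive both.

\subsection{Gradient flow and gradient descent}

\begin{restatable}[Gradient flow]{theorem}{flowthm} \label{thm:flow}
    If $I_m - \Gamma_2(0)$ is invertible, then gradient flow is defined on $[0, \infty)$, keeps $H$ constant, and obeys $R_t \leq e^{-ct} R_0$ for some $c > 0$. Moreover, $\Gamma(t)$ has a limit $\Gamma^\infty$, the matrix $I_m - \Gamma_2^\infty$ is invertible, and $y_{\Gamma^\infty}(X) = \Xi X$ almost surely. When $\Sigma \succ 0$, this means $(I_m - \Gamma_2^\infty)^{-1}\, \Gamma_1^\infty = \Xi$.
\end{restatable}

\begin{restatable}[Gradient descent]{theorem}{descentthm} \label{thm:descent}
    If $I_m - \Gamma_2(0)$ is invertible, then there are $c > 0$ and $\eta_0 \in (0, 1/c]$, depending only on $\Gamma(0)$, $\Xi$ and $\Sigma$, such that for every $\eta \in (0, \eta_0]$ all gradient descent iterates are defined and
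    \begin{align*}
        \inf_{t \in \N_0} \sigma_{\min}(I_m - \Gamma_2(t)) > 0, \qquad R_t \leq (1 - c\eta/2)^t\, R_0.
    \end{align*}
    The iterates have a limit $\Gamma^\infty$ with the properties listed in Theorem~\ref{thm:flow}.
\end{restatable}

\subsection{The Lyapunov function}

The next lemma is Polyak's argument with one change: compactness is required of a sublevel set of $R + C$, where $C$ is any nonnegative quantity conserved by the flow.

\begin{restatable}[Risk plus a conserved quantity]{lemma}{lyapunovlem} \label{lem:lyapunov}
    Let $U$ be an open subset of a Euclidean space, let $R, C : U \to [0, \infty)$ be smooth, and put $V = R + C$. Fix $p_0 \in U$ and assume that
    \begin{enumerate}
        \item[(i)] $\inner{\grad C, \grad R} = 0$ on $U$;
        \item[(ii)] the set $\K = \{p \in U : V(p) \leq V(p_0)\}$ is compact;
        \item[(iii)] $\norm{\grad R}^2 \geq cR$ on $\K$, for some $c > 0$.
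    \end{enumerate}
    Then there is $\eta_0 \in (0, 1/c]$ with the following property. Started at $p_0$, gradient flow for $R$ and gradient descent for $R$ with step size $\eta \in (0, \eta_0]$ both stay in $\K$ for all time and converge to zeros of $R$ in $\K$. They satisfy $R_t \leq e^{-ct} R_0$ and $R_t \leq (1 - c\eta/2)^t R_0$, respectively.
\end{restatable}

The proof (Appendix~\ref{app:lemma}) applies the same Taylor estimate to $R$ and to $V$. Theorems~\ref{thm:flow} and~\ref{thm:descent} are the case $C = \tr H + 1/\det H$ (Appendix~\ref{app:theorems}). Condition (i) holds because multiplying the equation $Ay = Bx$ by an invertible matrix does not change its solution. Condition (ii) comes from the identity $\det H = (\det A)^2 \det(I_m + WW^\top)$, and condition (iii) comes from the gradient in $B$ alone.

\subsection{Explicit constants}

The lemma obtains $\eta_0$ by compactness, which is all that Theorem~\ref{thm:descent} requires. For readers who want a formula, we record the following supplement. Suppose $\Sigma \neq 0$, let $\mu$ and $L$ be its smallest and largest positive eigenvalues, and let $Q$ be the orthogonal projection onto its range. Put
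\begin{align*}
    H_0 = A(0) A(0)^\top + B(0)\, Q\, B(0)^\top, \qquad \kappa = 1 + \Bigl(\norm{\Xi Q}_\op + \sqrt{R_0 / \mu}\Bigr)^2.
\end{align*}

\begin{restatable}[Explicit step size and rates]{proposition}{explicitprop} \label{prop:explicit}
    Suppose $A(0)$ is invertible. Theorem~\ref{thm:flow} holds with $c = 4\mu / \lambda_{\max}(H_0)$. If $0 < \eta \leq \lambda_{\min}(H_0) / (10 L \kappa^2)$, then gradient descent converges and
    \begin{align*}
        \sigma_{\min}(A(t))^2 \geq \frac{\lambda_{\min}(H_0)}{\kappa}, \qquad
        R_t \leq \left(1 - \frac{2\eta\mu}{\lambda_{\max}(H_0) + 2\eta R_0}\right)^t R_0.
    \end{align*}
\end{restatable}

\citet{dr2025} obtain these bounds with $96$ in place of $10$. Our proof of this supplement (Appendix~\ref{app:explicit}) does use their drift identity, but replaces their segment and Hessian estimates by an exact formula for the change in $W$.

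\section{Neumann approximations} \label{sec:neumann}

Now let $m = 1$ and $\Sigma \succ 0$, so that $A$ is a scalar. Backpropagation with $n \geq 1$ Neumann terms and damping $\lambda > 0$ \citep{geng2021} replaces the inverse Jacobian $1/A$ by $\lambda \sum_{j < n} (1 - \lambda A)^j$. The undamped rule is $\lambda = 1$. Summing the geometric series, as in \citet[Section 4.1]{dr2025}, shows that the resulting direction is
\begin{align*}
    h\, \grad R, \qquad h = 1 - (1 - \lambda A)^n.
\end{align*}

\begin{restatable}[Truncated and damped backpropagation]{corollary}{neumanncor} \label{cor:neumann}
    Suppose $A(0) > 0$, and suppose that $n$ is odd or $\lambda \norm{P(0)} < 2$. Then the flow $P^\prime = -h \grad R$ and, for all sufficiently small $\eta > 0$, the iteration $P \mapsto P - \eta h \grad R$ are defined for all time and keep $A > 0$. In both cases, the risk decays exponentially and the parameters converge to a point of zero risk.
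\end{restatable}

This covers the three positive results of \citet[Section 4.1]{dr2025} on convergence, which are proved there one at a time. Our proof (Appendix~\ref{app:neumann}) chooses $C$ so that $h$ is positive on $\K$.

\section{Conclusion}

For linear DEQs, the failure of gradient descent to conserve $H$ does not need its own analysis. Once $\tr H + 1/\det H$ is added to the risk, that error becomes part of the Taylor remainder in the descent inequality, and the sublevel set of the sum traps both gradient flow and gradient descent. Lemma~\ref{lem:lyapunov} does not refer to DEQs, so it may also shorten other proofs in which the loss and a conservation law together confine the flow to a compact set.

\clearpage
\appendix

\section{Proofs of global convergence} \label{app:main}

\subsection{Proof of Lemma~\ref{lem:lyapunov}} \label{app:lemma}

\lyapunovlem*

\begin{proof}
    By (i), we have $\inner{\grad f, \grad R} = \norm{\grad R}^2$ for both $f = R$ and $f = V$. Along the flow, this reads $V^\prime = R^\prime = -\norm{\grad R}^2$. So the flow stays in the compact set $\K$ and exists for all time, and (iii) gives $R_t \leq e^{-ct} R_0$.

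    For gradient descent, choose $r > 0$ so that the closed $r$-neighborhood of $\K$ lies in $U$. Let $M \geq c$ bound $\norm{\grad R}/r$, $\norm{\grad^2 R}_\op$ and $\norm{\grad^2 V}_\op$ on this compact neighborhood, and put $\eta_0 = 1/M$. A step of size $\eta \leq \eta_0$ from $p \in \K$ has length at most $r$, so Taylor's theorem gives
    \begin{equation} \label{eq:descent}
        f(p - \eta \grad R(p)) \leq f(p) - \Bigl(\eta - \frac{M\eta^2}{2}\Bigr) \norm{\grad R(p)}^2 \leq f(p) - \frac{\eta}{2} \norm{\grad R(p)}^2, \qquad f \in \{R, V\}.
    \end{equation}
    The case $f = V$ shows that the iterates stay in $\K$. The case $f = R$, with (iii), gives $R_{t + 1} \leq (1 - c\eta/2) R_t$.

    Finally, since $R \geq 0$, taking $f = R$ and $\eta = \eta_0$ in \eqref{eq:descent} gives $\norm{\grad R}^2 \leq 2MR$ on $\K$. Both trajectories therefore have exponentially decaying speed, hence finite length. So each has a limit in $\K$, where $R = 0$ by continuity.
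\end{proof}

\subsection{Proof of Theorems~\ref{thm:flow} and~\ref{thm:descent}} \label{app:theorems}

\flowthm*
\descentthm*

\begin{proof}
    We may assume $\Sigma \succ 0$. Indeed, an orthogonal change of input coordinates acts isometrically on $B$ and makes $\Sigma$ diagonal. If $\Sigma_{jj} = 0$, then $X_j = 0$ almost surely, so the $j$th column of $B$ does not enter $R$ and never moves. We delete all such coordinates. If none remain, then $R \equiv 0$ and the parameters are constant.

    Put $\mu = \lambda_{\min}(\Sigma) > 0$. On $U = \{\det A \neq 0\}$ we have $H \succeq AA^\top \succ 0$, so $C = \tr H + 1/\det H$ is smooth and positive there. We check the conditions of Lemma~\ref{lem:lyapunov} with $p_0 = P(0)$, writing $v = V(P(0))$.

    \emph{Condition (i).} For every $T \in \R^{m \times m}$, replacing $P$ by $e^{sT} P$ leaves $W = A^{-1} B$ unchanged, and hence also $R$. Differentiating at $s = 0$ gives $\inner{\grad R, TP} = 0$ for all $T$, that is,
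    \begin{equation} \label{eq:orthogonal}
        (\grad R)\, P^\top = 0.
    \end{equation}
    Thus $H = PP^\top$ has zero derivative in the direction $\grad R$. It follows that the flow conserves $H$ and that $\inner{\grad C, \grad R} = 0$.

    \emph{Condition (ii).} On $\K$, each of the three terms of $V$ is at most $v$, so
    \begin{align*}
        \mu \norm{W - \Xi}^2 \leq R \leq v, \qquad \norm{P}^2 = \tr H \leq v, \qquad (\det A)^2 \det(I_m + WW^\top) = \det H \geq \frac{1}{v},
    \end{align*}
    where we used $H = A(I_m + WW^\top) A^\top$. The first two inequalities bound $W$ and $P$, and the third then bounds $\abs{\det A}$ away from zero. So the closure of $\K$ is a compact subset of $U$, and it equals $\K$ because $V$ is continuous on $U$.

    \emph{Condition (iii).} Differentiating $R = \norm{(A^{-1} B - \Xi)\, \Sigma^{1/2}}^2$ in $B$ gives $A^\top \grad_B R = 2(W - \Xi)\, \Sigma$. Therefore
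    \begin{equation} \label{eq:PL}
        \norm{A}_\op^2\, \norm{\grad R}^2 \geq 4 \norm{(W - \Xi)\, \Sigma}^2 \geq 4\mu R.
    \end{equation}
    Since $\norm{A}_\op^2 \leq \norm{P}^2 \leq v$ on $\K$, we may take $c = 4\mu/v$.

    The lemma now gives global existence, both rates, and convergence to a point of $\K$ with zero risk. Because $\K$ is a compact subset of $U$, the function $\sigma_{\min}(A)$ has a positive minimum on $\K$, which applies to the whole trajectory and its limit. Zero risk means $y_{\Gamma^\infty}(X) = \Xi X$ almost surely, and it forces $W = \Xi$ when the original covariance is positive definite.
\end{proof}

\section{Proofs of the supplementary results} \label{app:extra}

\subsection{Proof of Proposition~\ref{prop:explicit}} \label{app:explicit}

\explicitprop*

\begin{proof}
    The reduction in Appendix~\ref{app:theorems} does not change $\mu$, $L$, $\kappa$ or $H_0$, so we may assume $\Sigma \succ 0$ and $H_0 = H(0)$. Along the flow, $AA^\top \preceq H = H_0$, and \eqref{eq:PL} gives the stated $c$.

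    Consider an iterate $P \in U$ with $R \leq R_0$ and $H \succeq H_0$. Write
    \begin{align*}
        E = W - \Xi, \qquad N = \begin{pmatrix} -W \\ I_d \end{pmatrix}, \qquad g = \norm{\grad R}, \qquad a = \sqrt{\frac{\kappa}{\lambda_{\min}(H_0)}}, \qquad \delta = \eta a g.
    \end{align*}
    The step-size condition reads $\eta a^2 L \kappa \leq 1/10$. From $\norm{E}^2 \leq R_0/\mu$ we get $\norm{E}^2 \leq \kappa$ and $\norm{N}_\op^2 = 1 + \norm{W}_\op^2 \leq \kappa$. Hence $H_0 \preceq H \preceq \kappa AA^\top$, so $\norm{A^{-1}}_\op \leq a$. The differential of $W$ is $A^{-1} (dP) N$, which gives
    \begin{equation} \label{eq:gradient}
        \grad R = 2 A^{-\top} E\, \Sigma N^\top, \qquad g \leq 2a \sqrt{L \kappa R} \leq 2aL\kappa, \qquad \delta \leq 1/5.
    \end{equation}
    Mark the next iterate with a plus sign. We have $A^+ = A(I_m + Z)$, where $Z = -\eta A^{-1} \grad_A R$ has norm at most $\delta$, so $A^+$ is invertible. Put $\Delta = W^+ - W$. Since $PN = 0$, we have $A^+ \Delta = P^+ N = -\eta (\grad R) N$, and so
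    \begin{align*}
        \Delta = -\eta A^{-1} (\grad R) N - Z\Delta, \qquad \norm{\Delta} \leq \frac{\delta \sqrt{\kappa}}{1 - \delta} \leq \frac{5}{4}\, \delta \sqrt{\kappa}.
    \end{align*}
    The risk is quadratic in $W$. Using \eqref{eq:gradient} for the linear term, we obtain
    \begin{align*}
        R^+ - R = -\eta g^2 - 2 \inner{E\Sigma, Z\Delta} + \norm{\Delta \Sigma^{1/2}}^2
        \leq -\eta g^2 + \Bigl(\frac{5}{2} + \frac{25}{16}\Bigr) L \kappa \delta^2 \leq -\frac{\eta}{2}\, g^2.
    \end{align*}
    By \eqref{eq:orthogonal}, $H^+ = H + \eta^2 (\grad R)(\grad R)^\top$. Thus our assumptions on $P$ pass to $P^+$, and $\lambda_{\max}(H) + 2\eta R$ does not increase. At every iterate, therefore, $\norm{A}_\op^2 \leq \lambda_{\max}(H_0) + 2\eta R_0$, and \eqref{eq:PL} gives the rate. The step lengths are then summable by \eqref{eq:gradient}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:neumann}} \label{app:neumann}

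\neumanncor*

\begin{proof}
    Here $H = \norm{P}^2$ is a scalar. For odd $n$, take $U = \{A > 0\}$ and $C = H + 1/H$. For even $n$, take
    \begin{align*}
        U = \{A > 0,\ \lambda^2 H < 4\}, \qquad C = H + \frac{1}{H} + \frac{1}{4 - \lambda^2 H}.
    \end{align*}
    In both cases $P(0) \in U$ and $h > 0$ on $U$, because $1 - \lambda A < 1$ and, for even $n$, also $1 - \lambda A > -1$. Conditions (i)--(iii) hold as in Appendix~\ref{app:theorems}: $C$ is still a function of $H$, and the extra term keeps $4 - \lambda^2 H \geq 1/V(P(0))$ on $\K$. By compactness, there are constants with $0 < h_- \leq h \leq h_+$ on $\K$.

    Along the flow, $V^\prime = R^\prime = -h \norm{\grad R}^2$. So the flow stays in $\K$ for all time and $R_t \leq e^{-c h_- t} R_0$. For $\eta \leq \eta_0 / h_+$, an update from $P \in \K$ is an exact gradient step of size $\eta h(P) \leq \eta_0$. By \eqref{eq:descent}, it stays in $\K$ and multiplies the risk by at most $1 - c h_- \eta/2$. In both cases, the bound $\norm{h \grad R}^2 \leq 2M h_+^2 R$ gives finite length, and hence a limit in $\K$ with zero risk.
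\end{proof}

\end{document}
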